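\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Aff}{Aff}
\newcommand{\E}{\mathbb E}
\newcommand{\pl}{{+}}
\newcommand{\mi}{{-}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Long Polar Codes Have Only Lower-Triangular Affine Automorphisms at Capacity and at Almost Every Lower Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every polar code is invariant under the lower-triangular affine group, but these permutations commute with successive cancellation decoding and so give a permutation decoder nothing. The whole affine automorphism group is block lower-triangular. Ivanov and Urbanke showed that its diagonal blocks cannot grow with the length when the rate equals the capacity.

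We determine the group exactly. Fix a binary memoryless symmetric channel with capacity $0<I(W)<1$ and select the bits with the smallest error probabilities. We prove that all sufficiently long codes of rate $I(W)$ have no affine automorphisms other than the lower-triangular ones. The same holds at almost every rate below $I(W)$. At every fixed rate between $I(W)/2$ and $I(W)$, the lower-triangular group eventually has index at most $9765$. At every smaller positive rate, the nontrivial blocks of a code of length $2^m$ involve only $O(\sqrt m)$ variables.
\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve the capacity of binary memoryless symmetric (BMS) channels under successive cancellation (SC) decoding. Permutation decoding is one way of improving on SC without maintaining a sorted list. Several automorphisms of the code are applied to the received vector, the results are decoded in parallel, and the most likely candidate is kept \cite{aed,pillet}. The method needs automorphisms that change the output of the SC decoder.

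The affine automorphisms of a polar code form a block lower-triangular group \cite{bardet,blta,li}, and only the diagonal blocks of size at least two can supply useful permutations \cite{aed}. Such blocks can be obtained by designing the frozen set for this purpose \cite{blta,pillet}. Whether they occur in Ar\i kan's construction, where the channel dictates the frozen set, is a question about the reliabilities of the synthetic channels. Ivanov and Urbanke \cite{iu} showed that no block can grow with the length when the rate equals the capacity. To our knowledge, this is the strongest asymptotic restriction so far. It leaves room for many small blocks: at length $2^m$, blocks of size two would enlarge the group by a factor of $3^{m/2}$.

We prove that, for a fixed channel that is neither noiseless nor useless and for large lengths, \emph{all blocks have size one} at the rate considered in \cite{iu}. Permutation SC decoding with affine automorphisms then coincides with plain SC decoding. We also treat the rates below capacity, which \cite{iu} does not cover. There the same conclusion holds for all but a polynomially small fraction of the dimensions, and a weaker one holds at every fixed positive rate.

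The argument of \cite{iu} compares the rates of subcodes in the SC recursion. We keep its idea of passing through an unpolarized channel. However, we break each symmetry with a single pair of bits, one frozen and one not, and this requires fine control of individual synthetic channels.

\section{Background}

\subsection{Polar codes}
We write $\log$ for the binary logarithm and $H$ for the binary entropy function. A BMS channel $W$ with $0<I(W)<1$ is fixed throughout, and implied constants may depend on it. For a word $w$ over $\{-,+\}$ and a channel $V$, let $V^w$ be obtained by applying Ar\i kan's transforms in the order in which they are written. The length of $w$ is $|w|$, and $\pl^a$, $\mi^b$ denote runs of equal letters. The channels $W^w$ are called synthetic.

Let $p(V)$ be twice the error probability of the optimal decision on a uniform input bit of $V$. The polar code $\mathcal C(m,k)$ has length $n=2^m$. Its information set consists of the $k\ge1$ words of length $m$ with the smallest values of $p(W^w)$. We call the $k$-th smallest value the \emph{threshold} and denote it by $\theta$.

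\subsection{Monomials and affine automorphisms}
A word $w=w_1\dots w_m$ corresponds to the monomial $\prod_{j:\,w_j=-}x_{m-j}$ in the binary variables $x_0,\dots,x_{m-1}$. The code is spanned by the evaluation vectors of the monomials of its information words. Replacing $\mi$ by $\pl$, or $\mi\pl$ by $\pl\mi$, never increases $p(W^w)$ \cite{bardet,schurch}. A code whose information set is closed under these replacements is called \emph{decreasing}. As usual, ties in the construction are broken so that $\mathcal C(m,k)$ is decreasing. Any such rule is allowed.

We denote by $\Aff(\mathcal C)$ the group of invertible maps $\mathbf x\mapsto\mathbf A\mathbf x+\mathbf b$ of $\mathbb F_2^m$ that preserve $\mathcal C$ when they act on its coordinates.

\subsection{Channel parameters}
The facts in this subsection are standard \cite{arikan,mct,korada}. Let $\Lambda$ be the log-likelihood ratio of $V$ given the input $0$, and put
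\[
D=|\tanh(\Lambda/2)|,\qquad A=1-D,\qquad \zeta=\sqrt{1-D^2}=1/\cosh(\Lambda/2).
\]
Then $p=\E A$, and $Z=\E\zeta$ is the Bhattacharyya parameter. Numerical subscripts on these variables indicate independent copies. We identify a channel with the law of $D$ on $[0,1]$. Under weak convergence the set of channels is compact, and $p$, $Z$ and both transforms are continuous.

The minus transform replaces $D$ by $D_1D_2$. The plus transform is $V^+=V*V$, where $V*S$ observes one bit through $V$ and $S$ independently, so that log-likelihood ratios add. We have
\begin{gather}
1-p(V^-)=(1-p(V))^2,\qquad p(V*S)=\E\min(A_V,A_S),\label{eq:p}\\
Z^2/2\le p\le Z,\qquad p\le 1-I\le H(p/2),\label{eq:compare}\\
Z(V^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(V^-)\le 2Z-Z^2.\label{eq:z}
\end{gather}
The last inequality is strict unless $V$ is a binary erasure channel (BEC). Let $f_+(z)=z^2$ and $f_-(z)=2z-z^2$, and let $f_w$ apply these maps in the order given by $w$. Induction gives
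\begin{equation}\label{eq:sandwich}
f_w(p(V))\le p(V^w)\le Z(V^w)\le f_w(Z(V)).
\end{equation}

\subsection{The tilted distribution}
We use exponential tilting as in \cite{br}. For $Z>0$, the measure $\nu_V(dx)=Z^{-1}e^{-x/2}\Pr(\Lambda\in dx)$ is a symmetric probability measure on $\mathbb R$. Its characteristic function $\varphi_V$ is real, and $\nu_{V*S}$ is the convolution of $\nu_V$ and $\nu_S$. For even $f$ we have $\E[\zeta f(\Lambda)]=Z\int f\,d\nu_V$, where $\Lambda=\infty$ contributes zero. Since $A=\zeta e^{-|\Lambda|/2}$,
\begin{equation}\label{eq:fourier}
\frac{p(V)}{Z(V)}=\int e^{-|x|/2}\,\nu_V(dx)=\frac1{2\pi}\int\frac{\varphi_V(\omega)}{\omega^2+1/4}\,d\omega .
\end{equation}
The channel is a BEC if and only if $\nu_V$ is the point mass at zero. We call $V$ \emph{nonlattice} if $\nu_V$ is not supported on a cyclic subgroup of $\mathbb R$. In that case $|\varphi_V(\omega)|<1$ for all $\omega\ne0$.

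\section{Long polar codes rarely have useful affine automorphisms}

\subsection{Known results}
Bardet et al.\ \cite{bardet} showed that decreasing codes are invariant under the group $LTA(m)$ of affine permutations with lower-triangular $\mathbf A$. These permutations commute with the SC decoder \cite{aed}. Geiselhart et al.\ \cite{blta} introduced the group $BLTA(\mathbf s,m)$, in which $\mathbf A$ is block lower-triangular with diagonal blocks of sizes $\mathbf s=(s_0,s_1,\dots)$. We rely on the theorem of Li et al.\ \cite{li} that \emph{every decreasing code satisfies $\Aff(\mathcal C)=BLTA(\mathbf s,m)$ for some $\mathbf s$}. The affine automorphisms that commute with SC decoding are studied further in \cite{ye,bioglio}, and non-affine automorphisms in \cite{ma}. These works take the information set as given. For codes of rate $I(W)$ constructed from a channel, \cite[Theorem 1]{iu} says that no $s_i$ can be an increasing function of $m$.

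\subsection{The affine automorphism group of long polar codes}
Let $Q$ be the tail function of the standard normal distribution.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for every BMS channel $W$ with $0<I(W)<1$.
\begin{enumerate}
\item[(a)] For all sufficiently large $m$ and every $k$ with $|k-nI(W)|\le\sqrt n$,
\[
\Aff(\mathcal C(m,k))=LTA(m).
\]
\item[(b)] For all sufficiently large $m$, the same equality holds for all but at most $n^{1-c}$ of the dimensions $k\le nI(W)$. Consequently, for Lebesgue-almost every $R\in(0,I(W))$, it holds for $k=\lfloor nR\rfloor$ and all sufficiently large $m$.
\item[(c)] For every fixed $R\in(0,I(W))$ and all sufficiently large $m$,
\[
\Aff(\mathcal C(m,\lfloor nR\rfloor))\subseteq BLTA((s,1,\dots,1),m),
\]
where $s=5$ if $R>I(W)/2$, and $s=\bigl(Q^{-1}(R/I(W))+o(1)\bigr)\sqrt m$ otherwise.
\end{enumerate}
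\end{thm}

The group in (a) and (b) is the smallest that a decreasing code can have. The index of $LTA(m)$ in the group on the right of (c) is $\prod_{i=1}^s(2^i-1)$, which is $9765$ for $s=5$.

We first reduce the theorem to a statement about pairs of synthetic channels.

\begin{defn}
An integer $r\in\{0,\dots,m-2\}$ is \emph{separating} for $\mathcal C(m,k)$ if there are words $u,v$ with $|u|=m-2-r$ and $|v|=r$ such that
\[
p(W^{u\pl\mi v})<\theta<p(W^{u\mi\pl v}).
\]
\end{defn}

\begin{lm}\label{lm:reduce}
If every $r\ge s-1$ is separating, then $\Aff(\mathcal C(m,k))\subseteq BLTA((s,1,\dots,1),m)$. If every $r$ is separating, then $\Aff(\mathcal C(m,k))=LTA(m)$.
\end{lm}
\begin{proof}
If $r$ is separating, the transposition of $x_r$ and $x_{r+1}$ maps an information monomial to a frozen one, so it is not an automorphism. These two variables therefore lie in different blocks of the group given by \cite{li}.
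\end{proof}

We proceed as follows. Section \ref{s:step} collects estimates for one polarization step. Section \ref{s:long} locates the threshold and handles large $r$. For small $r$ we must find synthetic channels close to a prescribed reliability. Section \ref{s:limit} does this for moderate thresholds, and Section \ref{s:reliable} provides the tools for very small ones.

\subsection{One polarization step}\label{s:step}
For a channel $V$ with $0<Z<1$ define
\[
L=\log\frac1Z,\qquad \bar L=1+L,\qquad
\epsilon=\log\frac{2Z(V)}{Z(V^-)},\qquad
B=\E e^{-\Lambda/4}=\E\sqrt{\frac{\zeta(1+\zeta)}2},\qquad \rho=\frac{B^2}{Z}.
\]
A plus doubles $L$ and a minus lowers it by $1-\epsilon\in[0,1]$. This recursion underlies the analysis in \cite{at,hmtu}, and we need to keep its correction term. Give a minus of a word $w$ the \emph{weight} $2^i$ if $i$ pluses come after it, and let $N(w)$ be the sum of the weights. If $w$ has $a$ pluses, then
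\begin{equation}\label{eq:L}
L(U^w)=2^aL(U)-N(w)+\Sigma .
\end{equation}
Here $\Sigma$ is the total \emph{cost} of the minuses, and the cost of a minus applied to a channel $V$ is its weight times $\epsilon(V)$.

\begin{ex}\label{ex:move}
The move $\mi\pl\to\pl\mi\mi$ preserves $N$ and the number of pluses, and it increases the length by one. For instance, $\mi\pl\pl\pl$, $\pl\mi\mi\pl\pl$, $\pl\mi\pl\mi\mi\pl$ and $\pl^3\mi^8$ all have three pluses and $N=8$.
\end{ex}

\begin{lm}\label{lm:step}
There is an absolute constant $C$ such that every $V$ with $0<Z<1$ satisfies:
\begin{enumerate}
\item[(i)] $Z\le\rho\le(1+Z)/2$, $\ \rho(V^+)=\rho^2$ and $\rho(V^-)\le4\rho$;
\item[(ii)] $\max\{Z/4,\ \rho/(16\bar L^2)\}\le\epsilon\le2\rho$ and $\epsilon(V^-)\le16\epsilon$;
\item[(iii)] $\E[\min(\zeta_1,\zeta_2,\zeta_3)^2]\ge\rho^2Z^2/(16\bar L^4)$;
\item[(iv)] $|\varphi_{V^-}(\omega)-\varphi_V(\omega)|\le C\bar L^2\rho\,\omega^2$ for all real $\omega$;
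\item[(v)] $p(V^+)\ge Z(V^+)/(C\bar L(V^+))$.
\end{enumerate}
\end{lm}
\begin{proof}
Let $\zeta_\wedge$ and $\zeta_\vee$ be the smaller and the larger of $\zeta_1,\zeta_2$, and put $\mu=\E\zeta_\wedge$. The variable $\zeta$ of $V^-$ is $\zeta^-=(\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2)^{1/2}$, so
\begin{equation}\label{eq:zeta}
\zeta_\vee\le\zeta^-\le\zeta_\vee+\zeta_\wedge/2 .
\end{equation}

(i) We have $B\ge Z$, and $B^2\le Z(1+Z)/2$ by Cauchy--Schwarz. Clearly $B(V^+)=B^2$. The function $\sqrt{z(1+z)/2}$ is increasing and subadditive, so $B(V^-)\le2B$, while $Z(V^-)\ge Z$.

(ii), (iii) By \eqref{eq:zeta}, $\mu/2\le2Z-Z(V^-)\le\mu\le Z$. Hence $\mu/(4Z)\le\epsilon\le\mu/Z$. From $\zeta_1\zeta_2\le\zeta_\wedge\le\sqrt{\zeta_1\zeta_2}$ we get $Z^2\le\mu\le2B^2$. The minimum is subadditive in each nonnegative argument, so $\mu(V^-)\le4\mu$ and $\epsilon(V^-)\le16\epsilon$. Now let $\chi=\sup_{0<t\le1}\sqrt t\,\Pr(\zeta\ge t)$. Splitting the integral at $t=Z^2/4$ gives
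\[
B\le\E\sqrt\zeta=\int_0^1\frac{\Pr(\zeta\ge t)}{2\sqrt t}\,dt\le\frac Z2+\chi\ln\frac2Z\le\frac B2+\chi\bar L .
\]
Thus $\chi\ge B/(2\bar L)$. Markov's inequality gives $\mu\ge\chi^2$ and $\E[\min(\zeta_1,\zeta_2,\zeta_3)^2]\ge\chi^4$, and the remaining claims follow.

(iv) All constants in this part are absolute. Fix $\omega\ne0$. For $z=1/\cosh(x/2)$ with $x\ge0$, put $G(z)=z(1-\cos\omega x)/\omega^2$, and let $G(0)=0$. Then $\E G(\zeta)=Z(1-\varphi_V(\omega))/\omega^2$. Since $x\le2\ln(2/z)$,
\[
|G'(z)|\le x^2/2+2x\coth(x/2)=O(\ln^2(e^2/z)),\qquad 0\le G(z)=O(\psi(z)),
\]
where $\psi(z)=z\ln^2(e^2/z)$ is increasing and concave on $[0,1]$. Jensen's inequality gives
\begin{equation}\label{eq:var}
1-\varphi_V(\omega)=O(\bar L^2\omega^2).
\end{equation}
By \eqref{eq:zeta}, $|G(\zeta^-)-G(\zeta_1)-G(\zeta_2)|=O(\psi(\zeta_\wedge))$. Also $\E\psi(\zeta_\wedge)\le\psi(\mu)=O(\mu\bar L^2)$, because $\mu\ge Z^2$. Therefore both terms on the right of
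\[
Z(V^-)(\varphi_V-\varphi_{V^-})=\bigl[Z(V^-)(1-\varphi_{V^-})-2Z(1-\varphi_V)\bigr]+(2Z-Z(V^-))(1-\varphi_V)
\]
are $O(\mu\bar L^2\omega^2)$. It remains to use $\mu/Z(V^-)\le2\rho$.

(v) The function $\varphi_{V^+}=\varphi_V^2$ is nonnegative. By \eqref{eq:var}, it is at least $1/2$ when $|\omega|$ is below a constant multiple of $1/\bar L(V^+)$. Apply \eqref{eq:fourier}.
\end{proof}

\subsection{The threshold and long suffixes}\label{s:long}
Put $h(V)=I(V)(1-I(V))$. For a uniformly random word $w$, let $W_j=W^{w_1\dots w_j}$. Part (i) of the next lemma is a known type of estimate \cite{hau,gx}. We include its proof because (ii) uses the same computation.

\begin{lm}\label{lm:threshold}
(i) There is an absolute constant $\kappa<1$ with $\E\sqrt{h(W_j)}\le\kappa^j$.

(ii) There is $\delta=\delta(W)>0$ such that, for large $m$, we have $\theta\le1-\delta$ whenever $k\le nI(W)+\sqrt n$, and $\theta\ge\delta$ whenever $k\ge nI(W)-\sqrt n$.
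\end{lm}
\begin{proof}
Write $I(V^\pm)=I(V)\pm\Delta$ and $1-I(V)=H(t)$ with $t\le1/2$. The bounds on information combining \cite{land,mct} state that
\[
H(2t(1-t))-H(t)\le\Delta\le h(V).
\]
The lower bound is continuous and positive for $0<I(V)<1$, and it is asymptotic to $h=h(V)$ as $h\to0$. The average of $h(V^\pm)$ is $h-\Delta^2\ge3h/4$. As $h\to0$, one of $h(V^\pm)$ is $o(h)$ and the other is $(2+o(1))h$. So the average of $\sqrt{h(V^\pm)}$ is at most $0.72\sqrt h$ when $h$ is below an absolute constant $h_*>0$. For $h\ge h_*$ it is at most $\sqrt{h-\Delta^2}$, with $\Delta$ bounded away from zero. This proves (i).

Let $X_j=\E\sqrt{h(W_j)}$ and $Y_j=\E h(W_j)$. We have shown that
\[
X_{j+1}\le0.72X_j+Y_j/\sqrt{h_*},\qquad Y_{j+1}\ge0.75Y_j .
\]
Hence $X_j/Y_j$ is bounded. So there is $\eta\in(0,1/2)$, independent of $m$, with
\[
\E[h(W_m);\,h(W_m)\le\eta]\le\sqrt\eta\,X_m\le Y_m/6 .
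\]
Choose $\delta>0$ with $\delta\le H(\delta/2)\le\eta$, and consider the identity
\[
k-nI(W)=\sum_{w\text{ information}}(1-I(W^w))-\sum_{w\text{ frozen}}I(W^w).
\]
If $\theta>1-\delta$, all frozen words have $I\le\eta$ by \eqref{eq:compare}, so their values of $h$ add up to at most $nY_m/6$. The second sum is then at most $nY_m/3$, and the first is at least $5nY_m/6$. For large $m$ this gives $k-nI(W)\ge nY_m/2\ge(3/2)^mh(W)/2>\sqrt n$. If $\theta<\delta$, all information words have $1-I\le\eta$, and the same argument gives $k-nI(W)<-\sqrt n$.
\end{proof}

\begin{lm}\label{lm:long}
There is $r_0=r_0(W)$ such that every $r$ with $r_0\le r\le m-2$ and $\min(\theta,1-\theta)>4^{-2^{r-r_0}}$ is separating.
\end{lm}
\begin{proof}
Build $u$ of length $m-2-r$ by applying a plus when $Z\ge1/2$ and a minus otherwise. Then $V=W^u$ has $Z$ between $\min(Z(W),1/4)$ and $\max(Z(W),3/4)$. By \eqref{eq:z},
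\[
Z(V^{\pl\mi})\le2Z^2-Z^4\le Z(V^{\mi\pl}).
\]
The second inequality is strict if $V$ is a BEC. Otherwise $V^+$ is not a BEC, and the first is strict. This holds for all channels with $0<Z<1$. By compactness, $Z(V^{\mi\pl})/Z(V^{\pl\mi})$ is therefore at least a constant greater than one that depends only on $W$. By Lemma \ref{lm:step}(v), there is $a=a(W)$ such that $z=Z(V^{\pl\mi\pl^a})$ satisfies $p(V^{\mi\pl\pl^a})\ge16z$. Choose $b\ge0$ with $1/8<2^bz\le1/4$. Then $a+b$ is at most a constant $r_0(W)$, and
\[
Z(V^{\pl\mi\pl^a\mi^b})\le1/4,\qquad p(V^{\mi\pl\pl^a\mi^b})\ge1-e^{-2}>3/4 .
\]
Let $d=r-a-b$ and $y_i=\pl^i\mi^{d-i}$ for $0\le i\le d$. By \eqref{eq:sandwich}, the suffix $v=\pl^a\mi^by_i$ works whenever $\theta$ lies in the interval $(f_{y_i}(1/4),f_{y_i}(3/4))$. Both endpoints decrease with $i$. Consecutive intervals overlap, because
\[
f_{\pl^i\mi}(1/4)\le2\cdot4^{-2^i}<(9/16)^{2^i}=f_{\pl^{i+1}}(3/4).
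\]
Their union is thus $(4^{-2^d},1-4^{-2^d})$, which contains $\theta$.
\end{proof}

\subsection{A curve of limits of synthetic channels}\label{s:limit}
If $W$ is a BEC, put $\gamma=0$ and let $\tau$ be the point mass at zero. In this case all channels in this subsection are BECs, and we call them \emph{regular} when $0<Z<1$. If $W$ is not a BEC, put $\gamma=1/2$, let $\tau$ be Lebesgue measure on $\mathbb R$, and call a channel regular if it is nonlattice.

For $t\in\mathbb R$ define the channel $V_t$ by its moments
\begin{equation}\label{eq:curve}
\E D^l=\exp\Bigl(-2^t\int g_l\,d\tau\Bigr),\qquad g_l(x)=(1-|\tanh(x/2)|^l)\cosh(x/2),\qquad l\ge1 .
\end{equation}
Note that $0\le g_l(x)\le le^{-|x|/2}$. If $\gamma=0$, this is the BEC of capacity $\exp(-2^t)$. If $\gamma=1/2$, then $-\ln D$ is the value at time $2^t$ of the driftless subordinator whose L\'evy measure is the image of $\cosh(x/2)\,dx$ under $x\mapsto-\ln|\tanh(x/2)|$. This measure is infinite, so $D$ has no atoms \cite[Theorem 27.4]{sato}. In both cases $V_t$ is regular and $D$ is not constant. The curve $t\mapsto V_t$ is continuous. It tends to the noiseless channel as $t\to-\infty$ and to the useless channel as $t\to\infty$.

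\begin{thm}\label{thm:curve}
Let $t\in\mathbb R$ and let $\mathcal O$ be an open set of channels containing $V_t$. For every sufficiently large $\ell$ there is a word $u$ of length exactly $\ell$ with $W^u\in\mathcal O$.
\end{thm}

The proof needs three lemmas.

\begin{lm}\label{lm:regular}
Some synthetic channel of $W$ is regular.
\end{lm}
\begin{proof}
We may assume that $W$ is not a BEC. The support of $\nu_W$ then contains $\pm x/2$ for some $x>0$. For $a\ge1$, the tilted distribution of $W^{\pl^a}$ has $jx$ in its support for $1\le j\le2^{a-1}$. With $z=e^x$, that of $W^{\pl^a\mi}$ therefore has in its support the logarithms of
\[
z_j=\frac{1+z^{j+1}}{z+z^j},\qquad 1<z_1<z_2<\dots<z_{2^{a-1}}<z .
\]
Suppose that none of these channels is nonlattice. For each $a$, the $z_j$ then generate a cyclic subgroup of $\mathbb Q(z)^\times$, whose generator $g>1$ satisfies $g^{2^{a-1}}<z$. So $z_1$ has roots of arbitrarily large order in $\mathbb Q(z)$. If $z$ is transcendental, this is impossible because $z_1$ is a rational function of $z$ of degree two. If $z$ is algebraic, these roots have height at most that of $z_1$. This contradicts Northcott's theorem that a number field has finitely many elements of bounded height \cite{bg}.
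\end{proof}

The next lemma is a local limit theorem that tolerates minuses between the convolutions. Its proof adapts the classical Fourier argument \cite[Chapter 10]{breiman}. For regular $U$, put $\alpha(U)=0$ if $\gamma=0$. Otherwise put $\alpha(U)=-\frac12\log(2\pi\sigma^2)$, where $\sigma^2$ is the variance of $\nu_U$.

\begin{lm}\label{lm:llt}
Let $U_j\to U$ with $U$ regular, and let $w_j$ be words with $a_j\to\infty$ pluses. Put $\eta_j=\sum8^i\rho(V)$. The sum runs over the minuses of $w_j$, where $i$ is the number of preceding pluses and $V$ is the channel, descended from $U_j$, to which the minus is applied. Suppose that $\eta_j\to0$ and that integers $b_j\to\infty$ satisfy
\[
b_j-L(U_j^{w_j})-\gamma a_j+\alpha(U)\to t .
\]
Then $U_j^{w_j\mi^{b_j}}\to V_t$.
\end{lm}
\begin{proof}
Let $\nu_j$ and $\varphi_j$ belong to $U_j^{w_j}$. For this channel $1-\E D^l=Z\int g_l\,d\nu_j$, and $b_j$ minuses raise $\E D^l$ to the power $2^{b_j}$. The moments thus converge to \eqref{eq:curve} once we show that
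\begin{equation}\label{eq:llt}
2^{\gamma a_j}\int f\,d\nu_j\to2^{\alpha(U)}\int f\,d\tau
\end{equation}
for $f=g_l$. This is trivial for $\gamma=0$, so let $\gamma=1/2$.

If $f$ is even, continuous and of polynomial growth, then $\zeta f(\Lambda)$ is a continuous function of $D$. Hence $\nu_{U_j}\to\nu_U$ weakly and in all moments, and $\varphi_{U_j}\to\varphi_U$ locally uniformly. After $i$ pluses we have $\bar L\le2^i\bar L(U_j)$. By Lemma \ref{lm:step}(iv), a minus at this stage changes the characteristic function by at most $\delta\omega^2$, where $\delta=O(4^i\rho(V))$. Summing over the minuses, $\sum2^i\delta=O(\eta_j)$. Squaring is $2$-Lipschitz on $[-1,1]$, so
$|\varphi_j(\omega)-\varphi_{U_j}(\omega)^{2^{a_j}}|=O(\eta_j2^{a_j}\omega^2)$. A Taylor expansion of $\varphi_{U_j}$ now gives
\begin{equation}\label{eq:clt}
\varphi_j(2^{-a_j/2}\omega)\to e^{-\sigma^2\omega^2/2}\quad\text{for every }\omega .
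\end{equation}

Fix $\Omega>0$. As $U$ is nonlattice, there is $\beta_0\in(0,\Omega^{-2}]$ such that $|\varphi_{U_j}(\omega)|\le(1+\beta_0\omega^2)^{-1}$ for $|\omega|\le\Omega$ and all large $j$. We follow the bound $(1+\beta2^i\omega^2)^{-1}$ along the word, with $i$ the number of pluses applied so far. A plus preserves it with the same $\beta$. A minus preserves it with $\beta'=\beta-2^{i+2}\delta$, because for $0\le\beta'\le\beta\le\Omega^{-2}$,
\[
\frac1{1+\beta'2^i\omega^2}-\frac1{1+\beta2^i\omega^2}\ge\frac{(\beta-\beta')2^i\omega^2}{(1+2^i)^2}\ge\delta\omega^2 .
\]
The total decrease of $\beta$ is $O(\eta_j)$. For large $j$ we obtain
\begin{equation}\label{eq:dom}
|\varphi_j(\omega)|\le(1+\beta_02^{a_j-1}\omega^2)^{-1},\qquad|\omega|\le\Omega .
\end{equation}

By Fourier inversion and dominated convergence, \eqref{eq:clt} and \eqref{eq:dom} imply \eqref{eq:llt} for every continuous integrable $f$ with compactly supported Fourier transform. Applying \eqref{eq:dom} to translates of a Fej\'er kernel also shows that $2^{a_j/2}\nu_j([x,x+1])$ is bounded uniformly in $j$ and $x$. Therefore \eqref{eq:llt} is preserved under limits in the norm $\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|f|$. The function $g_l$ is continuous and decays exponentially, so it is the limit in this norm of its convolutions with Fej\'er kernels.
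\end{proof}

Since $b_j$ and $N(w_j)$ are integers, reaching a prescribed $t$ requires control of $\Sigma$ modulo one. We get it by choosing the minuses greedily.

\begin{lm}\label{lm:steer}
For every regular $U$ and every $t$, the channel $V_t$ lies in the closure of the set of all $U^w$.
\end{lm}
\begin{proof}
Let $a\to\infty$ and $J=\lceil\sqrt a\,\rceil$. Implied constants may depend on $U$. Choose a budget $\beta\in[0,1)$ such that $2^aL(U)+\beta+\gamma a-\alpha(U)+t$ is an integer. We construct
\[
w=\pl^J\,(\mi^{d_1}\pl)(\mi^{d_2}\pl)\cdots(\mi^{d_J}\pl)\,\pl^{a-2J}
\]
from left to right. The weights of the minuses in each run are known in advance. In each run, append minuses as long as the cost of the next one does not exceed the remaining budget, and deduct the costs. Every run ends, because $\epsilon\ge Z/4$ and $Z$ does not decrease within a run.

All weights are at least $2^{a-2J}$, and $\bar L\le2^{2J}\bar L(U)$ during the runs. By Lemma \ref{lm:step}(ii), the values of $\rho$ at which minuses are applied add up to at most $2^{-a+O(J)}$. So the sum $\eta$ of Lemma \ref{lm:llt} tends to zero. Moreover, $\rho\le2^{-2a+O(J)}$ at the start of every run and at the end of $w$. For the first run this holds because $\rho=\rho(U)^{2^J}$ and $\rho(U)<1$. After a nonempty run and its plus, $\rho\le(4\cdot2^{-a+O(J)})^2$. After an empty run, $\rho$ is just squared.

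If some run is empty, the budget remaining at that moment is less than $2^a\cdot2\rho\le2^{-a+O(J)}$. After a nonempty run, the remaining budget is less than the cost of one more minus. By Lemma \ref{lm:step}(ii), that cost is at most $16$ times the cost of the last one. Such a run thus leaves at most $16/17$ of the budget it started with. As there are $J\to\infty$ runs, in either case $\Sigma=\beta-o(1)$.

By \eqref{eq:L}, there are integers $b$ with $b-L(U^w)-\gamma a+\alpha(U)\to t$. They tend to infinity because $Z(U^w)\le\rho(U^w)\to0$. Apply Lemma \ref{lm:llt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Suppose that the claim fails for lengths $\ell_j\to\infty$. Put $a_j=\lfloor\log\ell_j\rfloor$ and pass to a subsequence with $\ell_j/2^{a_j}\to\xi\in[1,2]$. Let $U$ be a channel on the curve \eqref{eq:curve} with $L(U)=\xi+0.01$. By Lemmas \ref{lm:regular} and \ref{lm:steer}, there are channels $U_j=W^{q_j}\to U$. By repeating terms of this sequence we may assume that $|q_j|=o(\ell_j)$. Let $F_j=\lfloor2^{a_j}L(U_j)+\gamma a_j\rfloor$. Along a further subsequence,
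\[
F_j-2^{a_j}L(U_j)-\gamma a_j+\alpha(U)\to t'
\]
for some real $t'$. Since $V_{t'}$ is regular, Lemma \ref{lm:steer} gives a fixed word $y$ with $V_{t'}^{\,y}\in\mathcal O$. Define
\[
d_j=|q_j|+a_j+F_j+|y|-\ell_j,\qquad b_j=F_j-2d_j,\qquad w_j=\pl^{a_j-1}\mi^{d_j}\pl .
\]
Then $d_j=(0.01+o(1))2^{a_j}$ and $b_j\to\infty$, and the word $u_j=q_jw_j\mi^{b_j}y$ has length exactly $\ell_j$.

For large $j$ we have $Z(U_j)\le1/2$, so $\rho(U_j)\le3/4$. Each minus of $w_j$ is therefore applied at $\rho\le4^{d_j}(3/4)^{2^{a_j-1}}\le2^{-2^{a_j}/10}$. Hence $\eta_j\to0$, and $L(U_j^{w_j})=2^{a_j}L(U_j)-2d_j+o(1)$ by \eqref{eq:L}. Lemma \ref{lm:llt} gives $U_j^{w_j\mi^{b_j}}\to V_{t'}$. By continuity $W^{u_j}\in\mathcal O$ for large $j$, a contradiction.
\end{proof}

\subsection{Comparing very reliable channels}\label{s:reliable}
Once $\rho$ is tiny, words with the same number of pluses are ranked by $N$. We also need to resolve one kind of tie.

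\begin{lm}\label{lm:compare}
Let $m$ be large and let $U=W^q$ satisfy $\rho=\rho(U)\le2^{-m^2/2}$. Let $y,y'$ be words of length at most $m-|q|$ with $a\ge1$ pluses each.
\begin{enumerate}
\item[(i)] $|\log p(U^y)-\log p(U^{\pl^a})-N(y)|\le2^{O(m)}\sqrt\rho$.
\item[(ii)] If $a\ge4$, $N(y)=N(y')$, $y$ begins with $\mi\pl^3$ and $y'$ begins with $\pl^3$, then $p(U^y)<p(U^{y'})$.
\end{enumerate}
\end{lm}
\begin{proof}
(i) Every channel $V$ along $y$ has $\bar L(V)\le2^m\bar L(W)$ and $\rho(V)\le4^m\rho$. By Lemma \ref{lm:step}, the term $\Sigma$ in \eqref{eq:L} is at most $2^{O(m)}\rho$, and
\[
|\varphi_{U^y}(\omega)-\varphi_U(\omega)^{2^a}|\le\min(2,\,2^{O(m)}\rho\,\omega^2).
\]
By \eqref{eq:fourier}, the ratios $p/Z$ of $U^y$ and $U^{\pl^a}$ differ by at most $2^{O(m)}\sqrt\rho$. The second ratio is at least $2^{-O(m)}$ by Lemma \ref{lm:step}(v). Together with \eqref{eq:L}, this proves (i).

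(ii) Put $M=2^a$. Apply (i) to $U^{\mi\pl^3}$ and to $U^{\pl^3}$, whose values of $\rho$ are at most $(4\rho)^8$. The first letter of $y$ has weight $M$, so
\begin{equation}\label{eq:tie}
\log\frac{p(U^y)}{p(U^{y'})}\le\log\frac{p(U^{\mi\pl^a})}{2^Mp(U^{\pl^a})}+2^{O(m)}\rho^4 .
\end{equation}
Let $A_1,A_2,A_3$ belong to $U$. For a channel $S$, independent of them, put $\Gamma(S)=\E[A_S;\,A_S\le\min(A_1,A_2)]$. The variable $A$ of $U^-$ is at most $A_1+A_2$, and
\[
\min(A_1+A_2,A_S)\le\min(A_1,A_S)+\min(A_2,A_S)-A_S\mathbf 1\{A_S\le\min(A_1,A_2)\}.
\]
By \eqref{eq:p}, $p(U^-*S)\le2p(U*S)-\Gamma(S)$. Replace the $M$ factors $U^-$ of $U^{\mi\pl^a}$ by $U$ one at a time, and keep $\Gamma$ only in the last step. This gives
\begin{equation}\label{eq:union}
p(U^{\mi\pl^a})\le2^Mp(U^{\pl^a})-2^{M-1}\Gamma(U*S_0),
\end{equation}
where $S_0$ is the $*$-product of $M-2$ copies of $U$.

We can write $\Gamma(S)=Z(S)\int e^{-|x|/2}F(|x|)^2\,\nu_S(dx)$, where $F(x)=\Pr(|\Lambda_U|\le x)$ is nondecreasing. Given the absolute values of two independent symmetric variables, the absolute value of their sum is the sum of these values with probability at least $1/2$. Hence $\Gamma(U*S_0)\ge\frac12\Gamma(U)p(S_0)$. By symmetry, the bound $A\ge\zeta^2/2$ and Lemma \ref{lm:step}(iii),
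\[
\Gamma(U)\ge\tfrac13\E\min(A_1,A_2,A_3)\ge2^{-O(m)}\rho^2Z(U)^2 .
\]
Since $M-2$ is even, $S_0$ is a plus transform, and Lemma \ref{lm:step}(v) gives $p(S_0)\ge2^{-O(m)}Z(U)^{M-2}$. Finally $p(U^{\pl^a})\le Z(U)^M$. By \eqref{eq:union}, the right side of \eqref{eq:tie} is at most $-2^{-O(m)}\rho^2+2^{O(m)}\rho^4$. This is negative because $\rho^2\le2^{-m^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
Suppose that the claim fails for infinitely many $m$. By Lemma \ref{lm:reduce}, each counterexample has a non-separating $r$. By Lemma \ref{lm:threshold}, the thresholds lie in $[\delta,1-\delta]$, so these values of $r$ are bounded by Lemma \ref{lm:long}. Pass to a subsequence on which $r$ is constant and $\theta\to\theta^*\in(0,1)$, and let $v=\mi^r$.

By \eqref{eq:p}, every channel $V$ satisfies
\[
1-p(V^{\pl\mi})=\E[\max(D_1,D_2)\max(D_3,D_4)],\qquad 1-p(V^{\mi\pl})=\E\max(D_1D_3,D_2D_4).
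\]
The first integrand is never smaller than the second, and it is larger when $D_1>D_2$ and $D_4>D_3$. Since $D$ is not constant for $V_t$, we get $p(V_t^{\pl\mi v})<p(V_t^{\mi\pl v})$ for all $t$. Both sides are continuous in $t$ and run from $0$ to $1$. So their average equals $\theta^*$ for some $t$. For small $\eta>0$, this $V_t$ lies in the open set
\[
\mathcal O=\{V:\ p(V^{\pl\mi v})<\theta^*-\eta,\ \ p(V^{\mi\pl v})>\theta^*+\eta\}.
\]
For large $m$, Theorem \ref{thm:curve} gives a word $u$ of length $m-2-r$ with $W^u\in\mathcal O$. Then $r$ is separating as soon as $|\theta-\theta^*|<\eta$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}
Call a word $w$ of length $m$, with intermediate channels $W_j=W^{w_1\dots w_j}$, \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] It has at most $0.6m$ pluses and no run longer than $m/1000$.
\item[(T2)] The positions in $(0.1m,0.2m]$ contain both $\mi\pl^3$ and $\pl^3\mi^8$ as consecutive subwords. The positions in $(0.2m,0.3m]$ contain at least $m/500$ disjoint copies of $\mi\pl$, and also at least $m/500$ disjoint copies of $\pl\mi\mi$.
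\item[(T3)] $h(W_j)\le1/m$ for all $j\in[m/20,m]$.
\item[(T4)] If $Z(W_j)\le1/2$ for all $j\in[m/20,m/10]$, then $\rho(W_{\lfloor m/10\rfloor})\le2^{-m^2}$.
\end{enumerate}
For large $m$, a uniformly random word is atypical with probability at most $2^{-cm}$, where $c>0$ is absolute. For (T1) and (T2) this follows from Chernoff and union bounds, after cutting the word into disjoint blocks. For (T3) it follows from Lemma \ref{lm:threshold}(i) and Markov's inequality.

For (T4), put $\lambda=\log(1/\rho)$. By Lemma \ref{lm:step}(i), $\lambda\ge0.4$ whenever $Z\le1/2$, a plus doubles $\lambda$, and a minus lowers it by at most $2$. For $j\ge m/20$, let $\Psi_j=1/(100+\lambda(W_j))$ if $Z(W_i)\le1/2$ for all $i\in[m/20,j]$, and $\Psi_j=0$ otherwise. When $\Psi_j>0$,
\[
\frac{\E[\Psi_{j+1}\mid w_1,\dots,w_j]}{\Psi_j}\le1-\frac12\left(\frac{\lambda}{100+2\lambda}-\frac{\min(2,\lambda-0.4)}{100}\right)\le0.999,
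\]
since the bracket is smallest at $\lambda=2.4$. By Markov's inequality, (T4) fails with probability at most $(100+m^2)\,0.999^{m/20-2}$.

List the words of length $m$ in nondecreasing order of $p(W^w)$. It suffices to show that every $r$ is separating whenever $k\le nI(W)$ and the $k$-th word $w$ is typical. Here $\theta=p(W^w)$. By \eqref{eq:sandwich}, (T1) and Lemma \ref{lm:threshold},
\[
p(W)^{2^{0.6m}}\le\theta\le1-\delta .
\]
So Lemma \ref{lm:long} covers all $r$ with $m-2-r\le m/3$. From now on let $m-2-r>m/3$.

One step changes the capacity by at most $h$. By (T3), the capacities $I(W_j)$ with $j\ge m/20$ are therefore all within $2/m$ of the same endpoint of $[0,1]$. Since $\theta\le1-\delta$, \eqref{eq:compare} shows that this endpoint is $1$ and that $Z(W_j)\le1/2$ for these $j$. By (T4), $\rho(W_j)\le4^m2^{-m^2}\le2^{-m^2/2}$ for all $j\ge\lfloor m/10\rfloor$.

Call the two letters that precede the last $r$ letters of a word its \emph{window}. We rewrite $w$ in three steps. Each step preserves $N$ and the number of pluses, as in Example \ref{ex:move}.

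\emph{Step 1: make the window $\pl\mi$ or $\mi\pl$.} If its letters are equal, the word ends in $\mi\pl^jv$ or in $\pl\mi^jv$, where $|v|=r$ and $2\le j\le m/1000$. In the first case, the move $\mi\pl\to\pl\mi\mi$ produces the ending $\mi\pl^{j-1}v$, and we repeat it until the ending is $\mi\pl v$. In the second case, the inverse move produces the ending $\mi\pl\mi^{j-2}v$, and we repeat it until the ending is $\mi\pl v$ or $\pl\mi v$. The length changes by at most $m/1000$, and the first $0.3m$ letters are untouched.

\emph{Step 2: break the tie.} If the window is now $\pl\mi$, replace one $\pl^3\mi^8$ in the first segment of (T2) by $\mi\pl^3$. If it is $\mi\pl$, make the opposite replacement. Let $q$ be the prefix before the replaced subword.

\emph{Step 3: restore the length $m$.} This takes at most $m/1000+7$ moves $\mi\pl\leftrightarrow\pl\mi\mi$, which are available in the second segment of (T2).

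Let $w'$ be the result, and let $w''$ be $w'$ with its window reversed. The words $w,w',w''$ share the prefix $q$, and Lemma \ref{lm:compare} applies to $U=W^q$. Suppose that the window of $w'$ is $\pl\mi$. Part (ii) of that lemma gives $p(W^{w'})<p(W^w)$. Reversing the window increases $N$ by at least one, so part (i) gives $p(W^{w''})>p(W^w)$. If the window of $w'$ is $\mi\pl$, both inequalities are reversed. In either case $r$ is separating.

Finally, the set of $R\in(0,I(W))$ for which $\lfloor nR\rfloor$ is zero or exceptional has measure at most $2^{-m}+2^{-cm}$. The last assertion of (b) follows from the Borel--Cantelli lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}
Let $T=\log(1/\theta)$, $K=\lfloor\log T\rfloor$ and $\xi=T/2^K\in[1,2)$. By \cite[Theorem 3]{hmtu}, for every real $t$ the fraction of words of length $m$ with $L(W^w)\ge2^{(m+t\sqrt m)/2}$ tends to $I(W)Q(t)$. Together with \eqref{eq:compare}, this gives
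\begin{equation}\label{eq:K}
2K-m=\bigl(Q^{-1}(R/I(W))+o(1)\bigr)\sqrt m .
\end{equation}
We show that every $r\ge\max(4,\,2K-m+C'\log m)$ is separating, for a constant $C'=C'(W)$. By \eqref{eq:K} and Lemma \ref{lm:reduce}, this proves (c). As before, Lemma \ref{lm:long} lets us assume that $\ell=m-2-r>m/3$.

\emph{A short prefix.} By Lemmas \ref{lm:regular} and \ref{lm:steer}, the values of $L$ on synthetic channels are dense in $(0,\infty)$. So some word from a finite list that depends only on $W$ gives $L-\xi\in[0.01,0.02]$. Extend it in $J=\lceil3\log m\rceil$ rounds. In round $i$, append a plus, and then append minuses as long as $L-2^i\xi>2$.

Throughout $L>1$, so by \eqref{eq:z} each minus lowers $L$ by an amount between $0.4$ and $1$. The first six rounds use no minus, and every round uses at most five. From round seven on, each round ends with $L-2^i\xi\in(1,2]$. The value $\lambda=\log(1/\rho)$ starts above $0.4$ and exceeds $25$ after six rounds. Each further round takes it to at least $2\lambda-10$. We thus obtain $U=W^q$ with $|q|=O(\log m)$ and $\rho(U)\le2^{-m^2}$. With $a=K-J$, we also have $2^aL(U)-T\in(2^a,2^{a+1}]$.

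Put $N^*=\log(\theta/p(U^{\pl^a}))$. By \eqref{eq:compare} and Lemma \ref{lm:step}(v), $2^a<N^*\le2^{a+1}+O(m)$. By Lemma \ref{lm:compare}(i), every word $y$ of length $m-|q|$ with $a$ pluses satisfies
\begin{equation}\label{eq:target}
\log(p(U^y)/\theta)=N(y)-N^*+o(1).
\end{equation}

\emph{The remaining letters.} Let $j=\min(r-4,\,a-2-J)\ge0$ and $i=a-2-j\ge J$. For $d\in\{0,1,2,3\}$, the word
\[
v=\mi^d\pl\mi^{3-d}\pl^j\mi^{r-4-j}
\]
has length $r$. If $u$ has $i$ pluses, then $u\pl\mi v$ has $a$ pluses, and
\[
N(u\pl\mi v)=2^j(4N(u)+5+d)+r-4-j,\qquad N(u\mi\pl v)=N(u\pl\mi v)+2^{j+1}.
\]
Choose $d$ and an integer $N_0$ such that $N(u)=N_0$ gives $N^*-N(u\pl\mi v)\in[2^{j-1},3\cdot2^{j-1})$. The two values of $N$ then lie on opposite sides of $N^*$, each at distance at least $1/2$. By \eqref{eq:target}, $r$ is separating provided that some word $u$ of length $\ell-|q|$ has $i$ pluses and $N(u)=N_0$.

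We have $N_0=N^*/2^{j+2}+O(m)$ and $2^i\ge m^3$, so $m\le N_0<3\cdot2^i$. The binary expansion of $N_0$ gives a word with $i$ pluses and $N=N_0$ that has at most two initial minuses and at most one minus after each plus. Its length is at most $2i+2$. Moves $\mi\pl\to\pl\mi\mi$ lengthen it one letter at a time until it becomes $\pl^i\mi^{N_0}$. So every length from $2i+2$ to $m$ is attained.

It remains to check that $2i+2\le\ell-|q|$. If $i=J$, this follows from $\ell>m/3$. Otherwise $i=a+2-r$, and the condition reads $r\ge2a-m+|q|+8$. It holds when $C'$ is large enough. \qed

\section{Conclusion}
For a fixed BMS channel with $0<I(W)<1$, we have shown that sufficiently long polar codes have affine automorphism group exactly $LTA(m)$, at capacity and at almost every lower rate. For these codes, an ensemble of SC decoders built from affine automorphisms returns a single candidate. Any gain from such an ensemble requires a change of the frozen set.

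We do not know whether the exceptional dimensions in Theorem \ref{thm:main}(b) occur infinitely often at some fixed rate. Part (c) only limits the symmetry that they can have. The proof also gives no explicit length from which the theorem holds, and it does not address non-affine automorphisms.

\end{document}
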